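\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\contract}{\mathbin{\llcorner}}
\DeclareMathOperator{\tns}{TNS}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
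\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Intersections of Tensor Network Varieties]{Containment Exponents for Intersections of Tensor Network Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tensor format, Tensor Network States Variety, containment exponent, Hackbusch Conjecture, flattening, rank inequality}

\begin{document}

\begin{abstract}
Suppose that a tensor of order $n$ over a field of characteristic zero has rank at most $r$ in each of $m$ binary tree formats. We study the least exponent $\Ex$ which guarantees rank at most $r^{\Ex}$ in a further tree format, and compare it with a cut number $\kappa$ read off from the trees. For $m=2$ we prove $\kappa/24\le \Ex\le\kappa^{1+o(1)}$, uniformly in $n$ and $r$. For arbitrary $m$ we prove $\kappa/(6m^2)\le\Ex\le O(\kappa\log^2 n\log r)$. Consequently, two explicit train track formats control every tree format with exponent $n^{1/2+o(1)}$, which is optimal. For fixed $m$ and $\log r=n^{o(1)}$ the optimal exponent is $n^{1/m+o(1)}$, and $\lceil\log_2 n\rceil$ explicit formats give exponent $O(\log^3 n\log r)$. We also show that the logarithm of the flattening rank of any Boolean combination of $k$ sets of modes is bounded by a polynomial in $k$ and the logarithms of their flattening ranks.
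\end{abstract}

\maketitle

\section{Introduction}

A tree format stores a tensor with few parameters, provided that the flattenings along the edges of a binary tree have small rank. Whether they do depends heavily on the tree. It is therefore a basic problem to decide what small ranks in one format imply about the ranks in another.

For the hierarchical and the train track tree this was the subject of a conjecture of Hackbusch~\cite{Hac12}, proved in~\cite{BBM15}. Buczy\'nska~\cite{Buc18} computed all generic flattening ranks in a tree format of constant rank as minimum cuts. Garz\'on Mora and Haase~\cite{GH26} introduced the \emph{containment exponent} of one tree in another, bounded it by covering sets of leaves, and asked whether their bound is tight. Conversions of general networks into trees are studied in~\cite{CMS26}. For a single source tree on $n$ leaves the outcome is discouraging, since there is always a target tree in which the exponent is linear in $n$.

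In this article we show that the picture changes once a tensor is known to have small rank in \emph{several} formats. Given trees $\T_1,\dots,\T_m$ and $\T'$ on the same leaves, we ask for the least $\Ex_r$ with
\[
\tns(\T_1,r)\cap\dots\cap\tns(\T_m,r)\ \subseteq\ \tns(\T',r^{\Ex_r}).
\]
There is a natural combinatorial guess. For each split of $\T'$, count how many edges have to be deleted from $\T_1,\dots,\T_m$ so that any two leaves on opposite sides of the split are disconnected in at least one tree. Let $\kappa$ be the largest of these counts. We prove that this guess is close to the truth. In characteristic zero and for all $r\ge2$,
\begin{align*}
\frac{\kappa}{24}\ &\le\ \Ex_r\ \le\ 272\,\kappa\, 2^{4\sqrt{\log\kappa}} &&\text{if } m=2,\\
\frac{\kappa}{6m^2}\ &\le\ \Ex_r\ \le\ 384\,\kappa\,(\log n+3)^2\log r &&\text{for every } m
\end{align*}
(Theorem~\ref{thm:two}, Corollary~\ref{cor:many} and Proposition~\ref{prop:lower}). All logarithms are to base $2$. The first upper bound does not involve $r$, so it is an exponent in the asymptotic sense of~\cite{GH26}. The second is meant for ranks of moderate size, for instance polynomial in $n$. For $m\ge3$ we do not determine the exponent in the limit where $n$ is fixed and $r\to\infty$.

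There are $m$ explicit train track trees for which $\kappa<mn^{1/m}$, whatever the target. Thus a second format lowers the worst exponent from order $n$ to $n^{1/2+o(1)}$, and polynomial rank in $\lceil\log n\rceil$ fixed formats forces quasi-polynomial rank in all tree formats. Conversely, no $m$ trees achieve an exponent below $n^{1/m}/(27m)$ for all targets (Theorem~\ref{thm:best}).

These are statements about the ranks of crossing flattenings. Inequalities between such ranks were investigated by Cadney, Huber, Linden and Winter~\cite{CHLW14}, and by Song, Chen, Sun and Hu~\cite{SCSH23}, who completed the linear inequalities between their logarithms for four modes. Iterating these inequalities along a Boolean formula cannot bring the worst exponent below order $n/\log(mn)$; see Remark~\ref{rk:formulas}. For submodular functions, such as entropy, Razborov~\cite{Rzb92} showed that formula size can be beaten exponentially. His argument is not available here, because the logarithm of the rank is not submodular. We know of no earlier bound of the form $n^{1-\varepsilon}$ for a bounded number of trees.

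Our substitute for submodularity is a theorem of max-flow min-cut type which holds for every tensor. The logarithm of a flattening rank is the value of a linear functional that is dominated by the logarithms of all the flattening ranks (Theorem~\ref{thm:flow}). We test this functional against random sets of leaves whose rank is known to be small, and for two trees we repeat the test over a sequence of scales. We close with some open questions.

\section{Tensor Formats for Several Binary Trees}

We first fix the notation, and then collect the results from the literature on which we rely.

\subsection{Trees and their Varieties}
Let $\Lv$ be a set of $n\ge2$ leaves, and let $(V_\ell)_{\ell\in\Lv}$ be finite dimensional vector spaces over a field of characteristic zero. The coordinates of a tensor generate a field which embeds in $\C$, and ranks do not change under field extensions. So we work over $\C$.

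For $0\neq t\in\bigotimes_{\ell}V_\ell$ and $S\subseteq\Lv$, let $\rho_t(S)$ be the rank of the \emph{flattening}
\[
\bigotimes_{\ell\in S}V_\ell^*\longrightarrow\bigotimes_{\ell\notin S}V_\ell,\qquad w\longmapsto w\contract t,
\]
and put $\lambda_t(S)=\log\rho_t(S)$. We drop the subscript when $t$ is understood. We have $\lambda(S)=\lambda(\Lv\setminus S)$ and $\lambda(\Lv)=0$. Applying linear maps to the factors $V_\ell$ does not increase any of these ranks.

A \emph{tree} is a rooted full binary tree with leaf set $\Lv$. The \emph{split} $S_e$ of an edge $e$ is the set of leaves below $e$. By~\cite[Proposition~2.6]{BBM15}, the variety of tensor network states with constant dimension vector $r$ is
\[
\tns(\T,r)=\{0\}\cup\{t\neq0 \mid \rho_t(S_e)\le r\text{ for every edge $e$ of }\T\}.
\]
We use this description for real $r$ as well. The splits of the \emph{train track tree} of a linear order on $\Lv$ are the singletons and the non-empty proper initial segments.

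\subsection{Containment of Intersections}

\begin{definition}
For an integer $r\ge2$, the \emph{containment exponent} $\Ex_r(\T_1,\dots,\T_m;\T')$ is the least real number $c$ such that $\bigcap_i\tns(\T_i,r)\subseteq\tns(\T',r^c)$ for every choice of the spaces $V_\ell$.
\end{definition}

An upper bound on $\Ex_r$ which is independent of $r$ also applies to the scaled dimension vectors of~\cite{GH26}, since we may replace $r$ by a constant multiple.

\begin{definition}
Sets $S_1,\dots,S_k\subseteq\Lv$ divide $\Lv$ into \emph{cells}: two leaves lie in the same cell if each $S_j$ contains both or neither. The sets \emph{separate} $X\subseteq\Lv$ if $X$ is a union of cells. A set of edges separates $X$ if its splits do.

Given $\T_1,\dots,\T_m$, let $\kappa(X)$ be the least number of edges, taken from any of these trees, which separate $X$. The \emph{cut number} $\kappa(\T_1,\dots,\T_m;\T')$ is the maximum of $\kappa(X)$ over the splits $X$ of $\T'$.
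\end{definition}

For one source tree, the exponent is known exactly.

\begin{theorem}[{\cite[Theorems~3.15 and~3.16]{Buc18}}]
Let $m=1$ and $\dim V_\ell\ge r$ for all $\ell$. The maximum of $\rho_t(X)$ on $\tns(\T_1,r)$ is $r^{\kappa(X)}$. Hence $\Ex_r(\T_1;\T')=\kappa(\T_1;\T')$.
\end{theorem}

\begin{example}
This already shows that the covering bound of~\cite{GH26} is not always tight. Divide $\{1,\dots,4q\}$ into consecutive intervals $I_1,\dots,I_4$ of length $q$. Let $\T_1$ be the train track tree of the usual order, and $\T'$ that of the order $I_1,I_3,I_2,I_4$. Then $\kappa(\T_1;\T')\le3$. However, to write $I_1\cup I_3$ or its complement as a union of splits of $\T_1$ and their complements takes at least $q$ sets.
\end{example}

\subsection{Operations on Splits}
The next lemma states the two known rank inequalities that we need.

\begin{lemma}[{\cite{CHLW14}, \cite{SCSH23}}]\label{lem:ops}
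For every tensor $t\neq0$ and all $S,S'\subseteq\Lv$,
\[
\lambda(S\cap S')\le\lambda(S)+\lambda(S')\qquad\text{and}\qquad\lambda(S\sd S')\le\lambda(S)+\lambda(S'),
\]
where $\sd$ denotes the symmetric difference.
\end{lemma}

Indeed, group the leaves into $A=S\cap S'$, $B=S\setminus S'$, $C=S'\setminus S$ and the rest. The two statements become the inequalities $r_A\le r_{AB}r_{AC}$ and $r_{BC}\le r_{AB}r_{AC}$ for the flattening ranks of a complex tensor with four modes. The first is proved in~\cite{CHLW14}. The second was conjectured there and is the main theorem of~\cite{SCSH23}.

\begin{remark}\label{rk:formulas}
If $X$ is given by a Boolean formula with $s$ operands, each a split of some $\T_i$, then Lemma~\ref{lem:ops} gives $\rho(X)\le r^s$ on the intersection. There are at most $(128mn)^s$ such formulas, so most sets $X$ require $s=\Omega(n/\log(mn))$. We will see that $\kappa(X)$ can be exponentially smaller than this for all $X$ at once.
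\end{remark}

We will also use the following standard way of cutting a tree.

\begin{lemma}\label{lem:cut}
Let $\tau>0$, and give the vertices of a tree weights in $[0,\tau]$. For some $p\ge0$ one can delete $p$ edges so that all $p+1$ components have weight less than $3\tau$, and at least $p$ of them have weight at least $\tau$.
\end{lemma}

\begin{proof}
As long as possible, choose a lowest non-root vertex whose remaining subtree has weight at least $\tau$, and cut this subtree off. Every component, including the final one at the root, consists of one vertex and at most two subtrees of weight less than $\tau$.
\end{proof}

\section{Flows}

We now introduce our main tool. For $z\in\R^\Lv$ and $S\subseteq\Lv$ we write $z(S)=\sum_{\ell\in S}z_\ell$.

\begin{definition}
Let $t\neq0$ and $X\subseteq\Lv$. A \emph{flow out of $X$} is a vector $z\in\R^\Lv$ which is non-negative on $X$, non-positive outside $X$, and satisfies
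\[
|z(S)|\le\lambda_t(S)\qquad\text{for all }S\subseteq\Lv.
\]
\end{definition}

Every flow has $z(\Lv)=0$ and $z(X)\le\lambda_t(X)$. Although no network is involved, the latter bound is attained.

\begin{theorem}\label{thm:flow}
Let $t\neq0$ and $X\subseteq\Lv$.
\begin{enumerate}
\item[(a)] There is a flow $z$ out of $X$ with $z(X)=\lambda_t(X)$.
\item[(b)] There is a flow $z$ out of $X$ with $z_x\in\{0\}\cup[1,\infty)$ for all $x\in X$, and with
\[
\lambda_t(X)\le(\log n+2)\,z(X)+1.
\]
\end{enumerate}
\end{theorem}

\subsection{Construction of Flows}
Let $\N=\{0,1,2,\dots\}$. We call $O\subseteq\N^Y$ a \emph{down-set} if it is closed under decreasing coordinates. The following lemma is a form of the Borel-fixedness of generic initial spaces, see~\cite[\S15.9]{Eis95}. It is closely related to the cone-closed bases of~\cite{FGS18}, where the counting of small boxes used below also appears. We include a proof.

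\begin{lemma}\label{lem:downset}
Let $M$ be a linear map on a tensor product $\bigotimes_{y\in Y}W_y$ of finite dimensional spaces. There are bases $w_{y,0},w_{y,1},\dots$ of the $W_y$ and a down-set $O\subseteq\N^Y$ such that the vectors $M(w_\alpha)$, $\alpha\in O$, form a basis of $\im M$. Here $w_\alpha=\bigotimes_y w_{y,\alpha_y}$.
\end{lemma}

\begin{proof}
We first observe that if $\rk(N_0+\varepsilon N_1)\le\rk N_0$ for all $\varepsilon\in\C$, then $N_1(\ker N_0)\subseteq\im N_0$. Suppose instead that $N_0c=0$ and $N_1c\notin\im N_0$, and let $N_0c_1,\dots,N_0c_q$ be a basis of $\im N_0$. The vector $N_1c$ and the vectors $(N_0+\varepsilon N_1)c_i$ are independent for $\varepsilon=0$, hence for small $\varepsilon\neq0$. For such $\varepsilon$ all $q+1$ of them lie in the image of $N_0+\varepsilon N_1$, a contradiction.

Order the multi-indices lexicographically. For each $\alpha$, the dimension of the span of the $M(w_\beta)$ with $\beta\le\alpha$ is maximal on a non-empty Zariski open set of choices of bases. Choose bases which maximize all these dimensions. Let $O$ be the set of $\alpha$ for which $M(w_\alpha)$ is not in the span of the $M(w_\beta)$ with $\beta<\alpha$. The corresponding vectors form a basis of $\im M$.

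Let $e_y$ be a unit vector, and let $\alpha$ and $\alpha+e_y$ be multi-indices with $\alpha\notin O$. We have to show $\alpha+e_y\notin O$. Let $N_0$ be the matrix with columns $M(w_\beta)$, $\beta\le\alpha$. It has a kernel vector $c$ with $c_\alpha=1$. Put $i=\alpha_y$ and replace $w_{y,i}$ by $w_{y,i}+\varepsilon w_{y,i+1}$. This turns $N_0$ into $N_0+\varepsilon N_1$, where column $\beta$ of $N_1$ is $M(w_{\beta+e_y})$ if $\beta_y=i$, and zero otherwise. By maximality and the observation,
\[
M(w_{\alpha+e_y})+\sum_{\beta<\alpha,\ \beta_y=i}c_\beta\, M(w_{\beta+e_y})\ =\ N_1c\ \in\ \im N_0 .
\]
The indices $\beta+e_y$ in the sum and the indices of the columns of $N_0$ all precede $\alpha+e_y$. Hence $\alpha+e_y\notin O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $Y=\Lv\setminus X$. If $X$ or $Y$ is empty, take $z=0$. Otherwise we construct $z$ first on $X$ and then on $Y$.

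Apply Lemma~\ref{lem:downset} to the flattening of $t$ on $\bigotimes_{x\in X}V_x^*$. We obtain a down-set $O\subseteq\N^X$ of size $\rho_t(X)$. Choose $\alpha\in O$ for which $B=\prod_x(\alpha_x+1)$ is largest, and set $z_x=\log(\alpha_x+1)$. For every real $s>1$,
\begin{equation}\label{eq:zeta}
\rho_t(X)=|O|\le\sum_{\beta\in\N^X}\Big(\frac{B}{\prod_x(\beta_x+1)}\Big)^s\le B^s\zeta(s)^{n},
\quad\text{so}\quad \lambda_t(X)\le s\,z(X)+n\log\zeta(s),
\end{equation}
where $\zeta$ is the Riemann zeta function. Let $W_x\subseteq V_x^*$ be spanned by $w_{x,0},\dots,w_{x,\alpha_x}$, and let $t'$ be the image of $t$ under the dual maps $V_x\to W_x^*$. The whole box below $\alpha$ lies in $O$, so $\rho_{t'}(X)=B$.

Next apply Lemma~\ref{lem:downset} to the flattening of $t'$ on $\bigotimes_{y\in Y}V_y^*$. We obtain bases and a down-set $O'\subseteq\N^Y$ of size $B$. Let $\omega$ be a uniformly random element of $O'$, order $Y$ in any way, and use Shannon entropy to define
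\[
z_y=-H\big(\omega_y\bigm|(\omega_{y'})_{y'<y}\big)\le0 .
\]
The chain rule gives $z(Y)=-\log B$, so $z(\Lv)=0$.

To see that $z$ is a flow, fix $S\subseteq\Lv$. Let $O'_S$ be the set of elements of $O'$ which vanish outside $S$. As $O'$ is a down-set, $O'_S$ is in bijection with the projection of $O'$ to the coordinates in $S\cap Y$. Dropping conditions does not decrease entropy, so
\[
-z(S\cap Y)\le H\big((\omega_y)_{y\in S\cap Y}\big)\le\log|O'_S| .
\]
Write $t'=\sum_j u_j\otimes v_j$ with at most $\rho_t(S)$ terms, where $u_j$ lives on $S$ and $v_j$ on its complement. For $\beta\in O'_S$ we have
\[
w_\beta\contract t'=\sum_j\Big(\Big(\bigotimes_{y\in Y\cap S}w_{y,\beta_y}\Big)\contract u_j\Big)\otimes\Big(\Big(\bigotimes_{y\in Y\setminus S}w_{y,0}\Big)\contract v_j\Big).
\]
The second factors do not depend on $\beta$, and the first factors lie in $\bigotimes_{x\in S\cap X}W_x^*$, which has dimension $2^{z(S\cap X)}$. Since the vectors $w_\beta\contract t'$ are independent, we get $|O'_S|\le\rho_t(S)\,2^{z(S\cap X)}$. Therefore $-z(S)\le\lambda_t(S)$. The same inequality for $\Lv\setminus S$ gives $z(S)\le\lambda_t(S)$.

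For (b), take $s=\log n+2\ge3$ in~\eqref{eq:zeta}. Then $\zeta(s)-1\le2^{-s}+2^{1-s}/(s-1)\le 1/(2n)$, so $n\log\zeta(s)<1$. Each $z_x$ with $x\in X$ is the logarithm of a positive integer.

For (a), apply the construction to the $N$-th Kronecker power of $t$, which lies in $\bigotimes_\ell V_\ell^{\otimes N}$ and has logarithmic ranks $N\lambda_t(S)$. Dividing the resulting vector by $N$ gives a flow $z^{(N)}$ for $t$. Taking $s=1+N^{-1/2}$ in~\eqref{eq:zeta} and using $\zeta(s)\le1+\sqrt N$, we find $z^{(N)}(X)\to\lambda_t(X)$. The set of flows out of $X$ is compact, so this value is attained.
\end{proof}

\subsection{Flows and Partitions}
A flow has to be nearly balanced on every set of small rank. We now produce such sets on which it is far from balanced. Bounding ranks by the imbalance of random sets goes back to Raz~\cite{Raz09}, and weighted versions are central in~\cite{LST21}. Imbalances are added up over the pieces of a tree in~\cite{FR26}, in order to prove lower bounds for sums of tree networks.

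\begin{lemma}\label{lem:moments}
Let $u\colon\F_2^k\to\R$ have at most $4^h$ non-zero values. Let $g=a_0+\sum_{i=1}^ha_ia_i'$, where $a_0,a_i,a_i'$ are independent uniformly random affine functions $\F_2^k\to\F_2$. Then $F=\sum_cu(c)(-1)^{g(c)}$ satisfies $\E|F|\ge\frac12\|u\|_2$.
\end{lemma}

\begin{proof}
Averaging over $a_0$ gives $\E F^2=\|u\|_2^2$. It also shows that a quadruple $(c_1,\dots,c_4)$ contributes to $\E F^4$ only if its sum is zero. Quadruples consisting of two equal pairs contribute at most $3\|u\|_2^4$ in total.

Every other such quadruple is an affine plane, with directions $v,w$ say. The sum of $a_ia_i'$ over this plane is $\bar a_i(v)\bar a'_i(w)+\bar a_i(w)\bar a'_i(v)$, where the bar denotes the linear part. These four bits are independent and uniform, so the corresponding sign has expectation $1/4$. Fixing $c_1,c_2$ and applying the Cauchy--Schwarz inequality, we see that the planes contribute at most
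\[
4^{-h}\sum_{c_1+\dots+c_4=0}|u(c_1)\cdots u(c_4)|\ \le\ 4^{-h}\|u\|_1^2\|u\|_2^2\ \le\ \|u\|_2^4 .
\]
So $\E F^4\le4\|u\|_2^4$, and the claim follows from H\"older's inequality $(\E F^2)^3\le(\E|F|)^2\,\E F^4$.
\end{proof}

\begin{prop}\label{prop:key}
Let $z$ be a flow for $t$. Let $S_1,\dots,S_k\subseteq\Lv$ and $W=\sum_j\lambda(S_j)$. Let $\Pa$ be a partition of $\Lv$ such that each block meets at most $q$ cells of $S_1,\dots,S_k$, and such that $\lambda(U)\le\Theta$ for every union $U$ of blocks. Then
\[
\sum_{P\in\Pa}\Big(\sum_{\text{cells }C}z(P\cap C)^2\Big)^{1/2}\ \le\ 4\big((\log q+3)W+\Theta\big).
\]
\end{prop}

\begin{proof}
Let $\gamma\colon\Lv\to\F_2^k$ record membership in the $S_j$, so that the cells are its non-empty fibres. Take $h=\lceil\frac12\log q\rceil$ and $g$ as in Lemma~\ref{lem:moments}, and let $G=\{\ell\mid g(\gamma(\ell))=1\}$. An affine function of $\gamma$ is the indicator of a symmetric difference of some of the $S_j$, or of its complement. So Lemma~\ref{lem:ops} gives
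\[
\lambda(G)\le(2h+1)W\le(\log q+3)W
\]
for every outcome of $g$. Put $F_P=\sum_{\ell\in P}z_\ell(-1)^{g(\gamma(\ell))}$, and let $U$ be the union of the blocks with $F_P<0$. Then
\[
\sum_P|F_P|=z(\Lv)-2z(G\sd U)\le2\lambda(G\sd U)\le2\big((\log q+3)W+\Theta\big).
\]
Take expectations, and apply Lemma~\ref{lem:moments} to $u(c)=z(P\cap\gamma^{-1}(c))$ for each block $P$.
\end{proof}

\section{Containment Exponents}

\subsection{Two Trees}
For two source trees we obtain a bound which depends on the cut number alone.

\begin{theorem}\label{thm:two}
Let $\T_1,\T_2,\T'$ be trees on a common leaf set, and let $\kappa=\kappa(\T_1,\T_2;\T')$. For every $r\ge2$,
\[
\Ex_r(\T_1,\T_2;\T')\ \le\ 272\,\kappa\,2^{4\sqrt{\log\kappa}} .
\]
\end{theorem}

\begin{proof}
Fix $0\neq t\in\tns(\T_1,r)\cap\tns(\T_2,r)$ and put $R=\log r$. For $k\in\N$, let $\Psi(k)$ be the maximum of $\lambda(X)/R$ over the sets $X$ which are separated by at most $k$ edges of $\T_1$ together with at most $k$ edges of $\T_2$. Then $\Psi(0)=0$, and it suffices to bound $\Psi(\kappa)$. We claim that for every integer $b\ge2$,
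\begin{equation}\label{eq:recursion}
\Psi(k)\ \le\ Ak+6b\,\Psi(\lfloor k/b\rfloor),\qquad\text{where } A=12b\,(2\log b+7).
\end{equation}

Let $X$ be separated by $F_1\cup F_2$, where $F_i$ is a set of at most $k$ edges of $\T_i$. Give weight $1$ to the lower end of each edge of $F_i$, and weight $0$ to all other vertices. Lemma~\ref{lem:cut} with $\tau=b$ yields a set $F_i'$ of at most $\lfloor k/b\rfloor$ edges such that each component of $\T_i-F_i'$ contains fewer than $3b$ edges of $F_i$. The path between two leaves of a component stays in that component. Hence the leaves of a component lie in at most $3b$ cells of $F_i$.

We apply Proposition~\ref{prop:key} to the splits of $F_1\cup F_2$, taking for $\Pa$ the partition into the cells of $F_1'\cup F_2'$. We have $W\le2kR$, and we may take $q=9b^2$. Every union of blocks is separated by $F_1'\cup F_2'$, so we may take $\Theta=\Psi(\lfloor k/b\rfloor)R$.

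Let $z$ be a flow out of $X$ as in Theorem~\ref{thm:flow}(a). It has constant sign on each cell $C$ of $F_1\cup F_2$, so $\sum_{P,C}|z(P\cap C)|=2\lambda(X)$. The Cauchy--Schwarz inequality in each block and Proposition~\ref{prop:key} now give
\[
\frac{2\lambda(X)}{3b}\ \le\ 4\big((2\log b+7)\,2kR+\Psi(\lfloor k/b\rfloor)R\big).
\]
This proves~\eqref{eq:recursion}.

By induction on $j$, inequality~\eqref{eq:recursion} implies $\Psi(k)\le Ak\,(6^j-1)/5$ whenever $k<b^j$. Choose $j=\lfloor\sqrt{\log\kappa}\rfloor+1$ and $b=2^j$, so that $\kappa<b^j$. We obtain
\[
\Psi(\kappa)\le\tfrac{12}{5}(2j+7)\,12^j\kappa\le17\cdot16^j\kappa\le272\,\kappa\,2^{4\sqrt{\log\kappa}}.\qedhere
\]
\end{proof}

\subsection{Any Number of Trees}
The next result needs only one tree format. The other constraints may come from arbitrary sets of leaves and may have different ranks.

\begin{theorem}\label{thm:many}
Let $0\neq t\in\tns(\T,r)$ for some tree $\T$ on $n$ leaves and some $r\ge2$. If $S_1,\dots,S_k$ separate $X$, then
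\[
\lambda(X)\ \le\ 384\,(\log n+3)^2\,(\log r)\sum_{j=1}^k\lambda(S_j).
\]
\end{theorem}

Taking for the $S_j$ the splits of $\kappa(X)$ separating edges, we get the following.

\begin{corollary}\label{cor:many}
For all trees $\T_1,\dots,\T_m,\T'$ on $n$ leaves and all $r\ge2$,
\[
\Ex_r(\T_1,\dots,\T_m;\T')\ \le\ 384\,(\log n+3)^2\,(\log r)\,\kappa(\T_1,\dots,\T_m;\T').
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $R=\log r$, $W=\sum_j\lambda(S_j)$ and $W'=(\log n+3)W$. If $W=0$, then $\lambda(X)=0$ by Lemma~\ref{lem:ops}. Since ranks are integers, we may therefore assume $W\ge1$. Let $z$ be a flow as in Theorem~\ref{thm:flow}(b), and let $Q=\sum_{x\in X}z_x^2$. We first show that
\begin{equation}\label{eq:energy}
Q\le384\,RW'.
\end{equation}

Singletons are splits of $\T$, so $z_x\le R$ for all $x$. Give each $x\in X$ the weight $z_x^2$, and all other vertices weight $0$. Apply Lemma~\ref{lem:cut} with $\tau=64R^2$. Let $F$ be the set of the $p$ deleted edges, and let $\Pa$ be the resulting partition of the leaves.

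Consider a union $U$ of blocks. Colour the components of $\T-F$ whose leaves make up $U$ black, and the others white. Then $U$ or its complement is the symmetric difference of the splits of those edges of $F$ which join different colours. Hence $\lambda(U)\le pR$ by Lemma~\ref{lem:ops}.

A cell which meets $X$ lies inside $X$, where $z\ge0$. So $\sum_Cz(P\cap C)^2\ge\sum_{x\in P\cap X}z_x^2$ for every block $P$. Proposition~\ref{prop:key} with $q=n$ gives
\[
\sum_{P\in\Pa}\Big(\sum_{x\in P\cap X}z_x^2\Big)^{1/2}\le4W'+4pR .
\]
At least $p$ terms on the left are at least $8R$, so $pR\le W'$. If $p\ge1$, then
\[
Q<3(p+1)\tau\le384\,pR^2\le384\,RW'.
\]
If $p=0$, then $\sqrt Q\le4W'$ and $\sqrt Q<\sqrt{3\tau}<14R$. In both cases~\eqref{eq:energy} holds.

Finally, $z_x\le z_x^2$ for all $x\in X$ by the choice of $z$. Therefore
\[
\lambda(X)\le(\log n+2)\,Q+1\le384\,(\log n+3)\,RW'.\qedhere
\]
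\end{proof}

\subsection{Splits without a Tree}
If no tree format is given, a polynomial bound still holds, and it does not depend on the number of leaves. By comparison, Lemma~\ref{lem:ops} applied along a formula loses a factor exponential in $k$ for most Boolean combinations.

\begin{theorem}\label{thm:boolean}
Let $t\neq0$ be any tensor, and let $X$ be any Boolean combination of $S_1,\dots,S_k\subseteq\Lv$. Then
\[
\lambda(X)\ \le\ 4(k+2)\Big(\sum_{j=1}^k\lambda(S_j)\Big)^2+1 .
\]
\end{theorem}

\begin{proof}
We may assume $\emptyset\neq X\neq\Lv$. Merge the leaves of each cell into a single leaf, so that $\Lv\subseteq\F_2^k$ and $n\le2^k$. Let $z$ be a flow as in Theorem~\ref{thm:flow}(b), extended by zero to $\F_2^k$, and let $W=\sum_j\lambda(S_j)$. For $\xi\in\F_2^k$, let $G_\xi$ be the symmetric difference of the $S_j$ with $\xi_j=1$. Then
\[
\Big|\sum_cz_c(-1)^{\xi\cdot c}\Big|=2|z(G_\xi)|\le2W .
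\]
Parseval's identity gives $\sum_cz_c^2\le4W^2$. Hence $z(X)\le4W^2$, and the claim follows from Theorem~\ref{thm:flow}(b).
\end{proof}

\section{Comparison with Lower Bounds}

All our lower bounds come from one construction. Suppose that $x_1,y_1,\dots,x_\nu,y_\nu$ are distinct leaves, and that in each tree $\T_i$ the $\nu$ paths from $x_j$ to $y_j$ are pairwise disjoint. Take $V_\ell=\C^r$. Let $t$ be the product of the tensors $\sum_{a=1}^re_a\otimes e_a\in V_{x_j}\otimes V_{y_j}$ and of non-zero vectors at the other leaves. Each edge lies on at most one of the paths, so
\begin{equation}\label{eq:pairs}
t\in\bigcap_i\tns(\T_i,r),\qquad\text{and}\qquad\rho_t(X)=r^\nu\ \text{ if $X$ contains all $x_j$ and no $y_j$.}
\end{equation}

\subsection{Given Trees}
We use a theorem of Alon~\cite{Alo02}. Consider a family of subgraphs of a graph-theoretic tree, each with at most $m$ connected components. If at most $\nu$ members of the family are pairwise vertex-disjoint, then some set of at most $2m^2\nu$ vertices meets all of them.

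\begin{prop}\label{prop:lower}
For all trees $\T_1,\dots,\T_m,\T'$ and all $r\ge2$,
\[
\Ex_r(\T_1,\dots,\T_m;\T')\ \ge\ \frac{\kappa(\T_1,\dots,\T_m;\T')}{6m^2}.
\]
\end{prop}

\begin{proof}
Let $X$ be a split of $\T'$. Join disjoint copies of the $\T_i$ into one tree by $m-1$ extra edges. For $x\in X$ and $y\notin X$, let $H_{xy}$ be the union of the paths from $x$ to $y$ in the $m$ copies. Let $\nu$ be the largest number of pairwise vertex-disjoint $H_{xy}$. By Alon's theorem, some $2m^2\nu$ or fewer vertices meet every $H_{xy}$. Each of these vertices lies on at most three edges of its own tree, and every $H_{xy}$ contains one of those edges. So these edges separate $X$, and $\kappa(X)\le6m^2\nu$. Now apply~\eqref{eq:pairs}.
\end{proof}

\subsection{The Best Families of Trees}
We now ask how well $m$ formats can control all others. Let
\[
\Ex_r(n,m)=\min_{\T_1,\dots,\T_m}\ \max_{\T'}\ \Ex_r(\T_1,\dots,\T_m;\T'),
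\]
where all trees have the same $n$ leaves.

\begin{theorem}\label{thm:best}
For all $n\ge2$, $m\ge1$ and $r\ge2$,
\[
\frac{n^{1/m}}{27m}\ \le\ \Ex_r(n,m)\ \le\ 384\,m\,n^{1/m}(\log n+3)^2\log r .
\]
Moreover, $\Ex_r(n,2)\le\sqrt n\cdot2^{O(\sqrt{\log n})}$ uniformly in $r$. The upper bounds are achieved by explicit train track trees which do not depend on $r$.
\end{theorem}

In particular, $\Ex_r(n,2)=n^{1/2+o(1)}$ for all $r$, and $\Ex_r(n,m)=n^{1/m+o(1)}$ if $m$ is fixed and $\log r=n^{o(1)}$. For $m=\lceil\log n\rceil$ the upper bound is $O(\log^3n\log r)$.

\begin{proof}
Let $N=\lceil n^{1/m}\rceil$ and identify $\Lv$ with a subset of $\{1,\dots,N\}^m$. Let $\T_i$ be the train track tree of an order which lists the leaves by weakly increasing $i$-th coordinate. The sets $\{\ell\mid\ell_i\le j\}$ with $1\le j<N$ are initial segments of these orders, and their cells are singletons. So $\kappa(X)\le m(N-1)<mn^{1/m}$ for every $X$. The upper bounds follow from Corollary~\ref{cor:many} and Theorem~\ref{thm:two}.

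For the lower bound, let $\T_1,\dots,\T_m$ be arbitrary and put $K=(n/3)^{1/m}$. If $K<2$, the claimed bound is less than $1$, and a single pair in~\eqref{eq:pairs} suffices. Otherwise apply Lemma~\ref{lem:cut} to each tree, with weight $1$ on the leaves, weight $0$ elsewhere, and $\tau=2n/K$. Each tree falls into at most $K/2+1\le K$ components, each with fewer than $6n/K$ leaves. Call two leaves equivalent if they share a component in every tree. There are at most $K^m=n/3$ classes.

Choose a maximal family of pairs $\{x_j,y_j\}$, $1\le j\le\nu$, of distinct equivalent leaves such that no two pairs share a component in any tree. At most $6\nu mn/K$ leaves share a component with some pair. By maximality, each class contains at most one of the other leaves. Hence $6\nu mn/K\ge2n/3$, that is,
\[
\nu\ge\frac{K}{9m}\ge\frac{n^{1/m}}{27m}.
\]
In each tree the $\nu$ paths lie in different components, so~\eqref{eq:pairs} applies. For $\T'$ take a train track tree which lists $x_1,\dots,x_\nu$ first.
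\end{proof}

\section{Concluding Remarks}

Our results can also be read in algebraic complexity. By Nisan's characterization~\cite{Nis91}, the least width of a read-once oblivious algebraic branching program for a polynomial, in a given variable order, is the largest flattening rank of its coefficient tensor along an initial segment. If this width is at most $w$, then singletons have rank at most $w^2$ by Lemma~\ref{lem:ops}. So in characteristic zero, width at most $w$ in the $m$ orders of Theorem~\ref{thm:best} implies width $2^{O(mn^{1/m}\log^2n\log^2w)}$ in every order.

Characteristic zero was needed only to quote~\cite{SCSH23}. The rest of the argument works over any infinite field. We have not tried to optimize the constants.

\subsection{Open Questions}

The recursion~\eqref{eq:recursion} loses the square root of the number of cells in a block. For two trees this loss is of order $b$, which is just what passing to a coarser partition gains. For three trees it is of order $b^{3/2}$. As a result we only know that $\sup_r\Ex_r(n,3)$ lies between $n^{1/3}/81$ and $n^{1/2+o(1)}$.

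\begin{question}
Can the factor $\log r$ be removed from Corollary~\ref{cor:many} when $m\ge3$?
\end{question}

A positive answer to the following question would settle this, and would determine the containment exponents of any fixed number of trees up to a constant factor.

\begin{question}
Is there an absolute constant $C$ such that $\lambda_t(X)\le C\sum_j\lambda_t(S_j)$ for every tensor $t\neq0$ and every Boolean combination $X$ of sets $S_1,\dots,S_k$?
\end{question}

\end{document}
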